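\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{setting}[theorem]{Setting}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\bfk}{\mathbf{k}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bX}{\boldsymbol{\Xi}}
\newcommand{\ls}{\lesssim}
\newcommand{\gs}{\gtrsim}
\newcommand{\pl}{\preccurlyeq}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dx}{\mathrm{d}}

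\begin{document}

\title{Sharp overall error analysis for the training of\\ wide neural networks via random initializations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known overall error bounds for the training of deep ReLU networks via $K$ random initializations deteriorate with the size of the network and do not improve with the number $N$ of gradient steps. We determine the true order of the error for Lipschitz functions of $d\ge 6$ variables and polynomially wide networks with Gaussian initial weights. It is $[\Lambda(N+\ln K)]^{-1/(d+1)}$ as long as $\Lambda^d\le N+\ln K$. The effective depth $\Lambda$ equals the number of hidden layers for He initialization, and it grows exponentially with this number if the rows of the initial weight matrices are centered. Thus one stochastic gradient step is worth a constant factor in $K$, and combining the two resources does not improve the rate. With centered rows, a depth logarithmic in the accuracy brings both pure random search and plain stochastic gradient descent to the rate $(N+\ln K)^{-1/d}$, which no method with this budget can beat. With He initialization, logarithmic depth provably does not.
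\end{abstract}

\tableofcontents

\section{Introduction}

A neural network is trained by drawing its parameters at random and then improving them by gradient steps. It is only partly understood how much of the final accuracy is due to the draw, how much is due to the steps, and what the depth contributes to either. In this article we answer these questions, up to constant factors, for wide ReLU networks and Lipschitz target functions.

We consider supervised learning of an unknown function $\cE\colon[0,1]^d\to[0,1]$ from its values at independent random points. One starts stochastic gradient descent (SGD) from $K$ independent random initializations of a deep neural network (DNN), performs $N$ steps in each run, and keeps the iterate with the smallest empirical risk. The overall error of this procedure is usually split into an \emph{approximation error}, an \emph{optimization error}, and a \emph{generalization error}. All three were estimated in \cite{BJK,JW}. Jentzen \& Riekert \cite{JR} then showed that width $m$ of order $\varepsilon^{-d}$ and depth $L$ of order only $\ln(1/\varepsilon)$ make the approximation error smaller than $\varepsilon$. For initial parameters that are uniform on $[-c,c]$, their bound for the optimization error is
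\[
L(m+1)^Lc^{L+1}\,K^{-1/(2L(m+1)^2)}.
\]
It certifies accuracy $\varepsilon$ only if $\ln K$ is at least of order $\varepsilon^{-2d}$. It gets worse with every additional layer, so it cannot tell whether logarithmic depth is also the right choice for optimization. It does not involve $N$, and the dependence on $N$ is named in \cite{JR} as a central open problem. The following special case of our main result gives matching upper and lower bounds in $K$, $N$, and the depth simultaneously.

\begin{theorem}\label{thm:intro}
Let $s\in\{0,1\}$ and $d\in\N$ satisfy $d\ge4+2s$. Then there exists $C\in[1,\infty)$ with the following property. Let $H\in\{2,3,\dots\}$, $m,K,M\in\N$, $N\in\N_0$, let
\begin{equation}\label{eq:Lambda}
\chi=\frac{\pi}{\pi-s},\qquad \Lambda=\sum_{j=0}^{H-1}\chi^{j/2},\qquad Z=\sum_{j=0}^{H-1}\chi^{-j},
\end{equation}
and assume $\Lambda^d\le N+\ln K$ and $m\ge(N+\ln K)^C$. Let $\sigma(z)=\max\{z,0\}$, applied componentwise, and $\fc(z)=\min\{\sigma(z),1\}$. For every parameter vector $\theta=(W_\ell,b_\ell)_{\ell=1}^{H+1}$ of the architecture $(d,m,\dots,m,1)$ with $H$ hidden layers let
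\begin{equation}\label{eq:net}
z_1(x)=W_1x+b_1,\quad z_{\ell+1}=W_{\ell+1}\sigma(z_\ell)+b_{\ell+1},\quad f_\theta=z_{H+1},\quad \cN_\theta=\fc\circ f_\theta .
\end{equation}
Let $P=I-\frac sm\mathbf 1\mathbf 1^T\in\R^{m\times m}$, let $G_1,\dots,G_{H+1}$ be independent matrices with i.i.d.\ standard normal entries, and let $\Theta_{1,0},\dots,\Theta_{K,0}$ be independent copies of the parameter vector given by
\begin{equation}\label{eq:init}
(W_1\ \,b_1)=\tfrac{1}{\sqrt{d+1}}\,G_1,\qquad W_\ell=\sqrt{2/m}\;G_\ell P,\qquad b_\ell=0\qquad(2\le\ell\le H+1).
\end{equation}
For a probability measure $\mu$ on $[0,1]^d$ and a $1$-Lipschitz function $\cE\colon[0,1]^d\to[0,1]$ let $X_1,X_2,\dots$ and $X_1',\dots,X_M'$ be i.i.d.\ with law $\mu$ and independent of the initializations, let
\begin{equation}\label{eq:sgdintro}
\Theta_{k,n}=\Theta_{k,n-1}-\tfrac{2}{mZ}\bigl(f_{\Theta_{k,n-1}}(X_n)-\cE(X_n)\bigr)\nabla f_{\Theta_{k,n-1}}(X_n),
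\end{equation}
where $\nabla f_\theta(x)$ is the gradient in $\theta$ computed by backpropagation with $\sigma'(0)=0$, and let $\bfk$ be a random index which minimizes $\sum_{j=1}^M|\cN_{\Theta_{k,n}}(X_j')-\cE(X_j')|^2$ over $1\le k\le K$ and $0\le n\le N$. Then
\begin{equation}\label{eq:intro}
\begin{split}
\frac{1}{C\,[\Lambda(N+\ln K)]^{1/(d+1)}}
&\le\sup_{\mu,\cE}\ \E\biggl[\int_{[0,1]^d}|\cN_{\Theta_\bfk}(x)-\cE(x)|\,\mu(\dx x)\biggr]\\
&\le\frac{C}{[\Lambda(N+\ln K)]^{1/(d+1)}}+\sqrt{\frac{2\ln(K(N+1))}{M}} .
\end{split}
\end{equation}
\end{theorem}

Theorem~\ref{thm:intro} is derived in Subsection~\ref{sub:main} from Theorem~\ref{thm:main}, the main result of this article.

We comment on the objects in the statement. For $s=0$, formula \eqref{eq:init} is the initialization of He et al.\ \cite{He} with random biases in the first layer, and $\Lambda=H$. For $s=1$ the mean of each row of $W_2,\dots,W_{H+1}$ is subtracted once, at initialization. Centered rows are used in practice as a substitute for batch normalization \cite{Huang,BDS}. In this case $\Lambda$ is of order $(\pi/(\pi-1))^{H/2}\approx1.21^H$. The recursion \eqref{eq:sgdintro} is plain SGD for the squared loss on all weights and biases. Its learning rate $1/(mZ)$ has the largest order for which a step does not amplify the residual at the current sample. The last term in \eqref{eq:intro} is the generalization error of the selection. No term in \eqref{eq:intro} depends on the width.

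Theorem~\ref{thm:main} also covers deeper networks. Let $\beta_1=2\ln2/\ln(\pi/(\pi-1))\approx3.62$. For $\Lambda\le2^{1/\varepsilon}$, accuracy of order $\varepsilon$ is reached if and only if $\ln K$ or $N$ reaches the following order.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|c|c}
&\ln K&N\\\hline
\text{He initialization}&\varepsilon^{-d}\bigl[(\Lambda\varepsilon)^{-1}+(\Lambda\varepsilon)^3\bigr]&\varepsilon^{-d}\bigl[(\Lambda\varepsilon)^{-1}+\Lambda\varepsilon\bigr]\\
\text{centered rows}&\varepsilon^{-d}\bigl[(\Lambda\varepsilon)^{-1}+(\Lambda\varepsilon)^{\beta_1}\bigr]&\varepsilon^{-d}\bigl[(\Lambda\varepsilon)^{-1}+(\Lambda\varepsilon)^{\beta_1}\bigr]
\end{array}
\]
This has three consequences.
\begin{enumerate}[(a)]
\item If $\Lambda$ is of order $1/\varepsilon$, then one of $\exp(C\varepsilon^{-d})$ untrained networks is likely to be $\varepsilon$-close to the target. The exponent is the metric entropy of the Lipschitz class \cite{KT}, with no logarithmic loss. As in \cite{JR}, the runs may be continued by an arbitrary optimization algorithm.
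\item Restarts and gradient steps do not reinforce each other. Until $N$ is of the order at which a single run succeeds, the required order of $\ln K$ is the same as for $N=0$. The same holds for every optimization algorithm that stays within an explicit distance of its starting point.
\item With centered rows both thresholds attain the optimal order $\varepsilon^{-d}$ (cf.\ Proposition~\ref{prop:universal}) exactly at depth $H=\beta_1\log_2(1/\varepsilon)+O(1)$. With He initialization this takes depth of order $1/\varepsilon$, and logarithmic depth costs $\varepsilon^{-d-1}/\ln(1/\varepsilon)$. So the exponential effect of depth, found in \cite{JR} for the approximation error, is present in the optimization error for the first of these initializations and absent for the second.
\end{enumerate}

Our setting differs from that of \cite{JR}. The initial weights are Gaussian and scaled with the width, the output is clipped only for evaluation, and the selection uses separate samples. The width has to be polynomially large, with an exponent that we do not optimize. The depth-dependent lower bounds are claimed only for such widths.

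We now turn to earlier work. For very deep DNNs, SGD is known to fail if there are too few initializations \cite{CJR,DJR}. These results do not identify a rate of convergence. Buzaglo et al.\ \cite{Buz} bound from below the probability that a random DNN reproduces a narrow teacher, at a cost that grows with the number of neurons. Van der Vaart \& van Zanten \cite{VZ} observed that a Gaussian process has optimal small ball probabilities after a suitable rescaling. In our setting the depth performs this rescaling. Statistical rates for gradient methods on wide networks were proved in \cite{KS} for Lipschitz targets and one hidden layer, and in \cite{Zhou} for deep networks under source and capacity conditions on the neural tangent kernel \cite{JGH}. They do not quantify a gain from depth or from restarts.

The closest results on depth are the following. Bietti \& Bach \cite{BB} computed the eigenvalue asymptotics of the relevant kernels for He initialization at fixed depth, with constants that grow with the depth. The idea that depth localizes the tangent kernel and thereby helps fitting is due to Buchanan, Gilboa, \& Wright \cite{BGW}, who used it to classify curves. Yang \& Salman \cite{YS} observed an optimal depth numerically, and Di Lillo et al.\ \cite{DMSV} determined how the moments of the spectrum grow with the depth. Agarwal, Awasthi, \& Kale \cite{AAK} showed that centered activations improve the conditioning of Gram matrices exponentially fast in the depth. The main new ingredients here are two-sided eigenvalue bounds that are uniform in the depth (Proposition~\ref{prop:spectrum}) and a dimension-counting argument that controls exponentially many SGD runs at once (Proposition~\ref{prop:lower}).

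The article proceeds as follows. Section~\ref{sec:basics} introduces the general setting and the two limit kernels, and Section~\ref{sec:spectrum} determines their spectra. Section~\ref{sec:approx} treats the approximation error. Section~\ref{sec:width} compares networks of finite width with the limit kernels. Section~\ref{sec:opt} contains the upper and lower bounds for the optimization error. In Section~\ref{sec:overall} we add the generalization error and prove the main results.

\section{Basics on wide deep neural networks (DNNs)}\label{sec:basics}

In Subsection~\ref{sub:setting} we describe the training procedure with general batches and learning rates. In Subsection~\ref{sub:kernels} we introduce the covariance kernel and the tangent kernel. Their construction is standard \cite{CS,JGH}.

The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. We write $a\ls b$ for $a\le Cb$, and $a\asymp b$ for $a\ls b\ls a$. The symbol $\|\cdot\|$ stands for the Euclidean norm or the operator norm, and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. The spaces $L^1$ and $L^2$ refer to Lebesgue measure on the cube.

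\subsection{The training procedure}\label{sub:setting}

The next setting is in force in the rest of the article.

\begin{setting}\label{setting}
Let $s\in\{0,1\}$, $d,H,q,m,K,M\in\N$, $N\in\N_0$ satisfy $d\ge4+2s$, $H\ge2$, and $q\ge2$. Let $\chi$, $\Lambda$, $Z$, $P$, $f_\theta$, $\cN_\theta$, $\Theta_{k,0}$, $\mu$, $\cE$, $X_j$, $X_j'$, and $\bfk$ be defined as in Theorem~\ref{thm:intro}. Let $I_1,\dots,I_N\subseteq\N$ be finite and nonempty, let $\eta_1,\dots,\eta_N\in[0,1]$, and replace \eqref{eq:sgdintro} by
\begin{equation}\label{eq:sgd}
\Theta_{k,n}=\Theta_{k,n-1}-\frac{2\eta_n}{mZ|I_n|}\sum_{j\in I_n}\bigl(f_{\Theta_{k,n-1}}(X_j)-\cE(X_j)\bigr)\nabla f_{\Theta_{k,n-1}}(X_j).
\end{equation}
Let $(\alpha,\beta)=(1,3)$ if $s=0$, and $\alpha=\beta=2\ln2/\ln\chi$ if $s=1$. For $k\in[1,\infty)$ let
\begin{equation}\label{eq:AB}
A(k)=k^d\Bigl[\frac k\Lambda+\Bigl(\frac\Lambda k\Bigr)^{\alpha}\Bigr],\qquad
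B(k)=k^d\Bigl[\frac k\Lambda+\Bigl(\frac\Lambda k\Bigr)^{\beta}\Bigr],
\end{equation}
and let $\lambda_*=1/(q^2B(q))$. Assume that
\begin{equation}\label{eq:width}
m\ge\Bigl(\Lambda+q+\ln K+\sum_{n=1}^N|I_n|\Bigr)^{C_0},
\end{equation}
where $C_0$ is a sufficiently large constant depending only on $d$ (cf.\ Section~\ref{sec:width}).
\end{setting}

The number $q$ is the reciprocal of the desired accuracy. Note that $H\le\Lambda$, $\alpha\le d-2$, $3\le\beta<4$, and $0\le\beta-\alpha\le2$. In particular, $A(k)/k^2$ and $B(k)/k^{d-\beta}$ are nondecreasing. Both $A(k)$ and $B(k)$ are at least $k^d$.

\subsection{The limit kernels}\label{sub:kernels}

For $\rho\in[-1,1]$ let $\kappa_0(\rho)=\frac12+\frac1\pi\arcsin\rho$ and $\kappa_1(\rho)=\frac1\pi+\int_0^\rho\kappa_0$. If $g,g'$ are standard normal with correlation $\rho$, then \cite{CS}
\begin{equation}\label{eq:arccos}
2\,\P(g>0,g'>0)=\kappa_0(\rho),\qquad2\,\E[\sigma(g)\sigma(g')]=\kappa_1(\rho),\qquad2(\E\,\sigma(g))^2=\tfrac1\pi .
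\end{equation}

\begin{definition}[Covariance kernel and tangent kernel]\label{def:kernels}
Let $\Phi=\chi(\kappa_1-s/\pi)$. We define functions of $\rho\in[-1,1]$ by $\rho_0=\rho$, $\rho_{j+1}=\Phi(\rho_j)$, $p_j=\prod_{i=0}^{j-1}\kappa_0(\rho_i)$, and
\[
\Sigma=\chi^{-H}\rho_H,\qquad\Xi=\frac1Z\sum_{j=1}^H\chi^{1-j}\kappa_1(\rho_{j-1})\prod_{i=j}^{H-1}\kappa_0(\rho_i).
\]
For $x\in[0,1]^d$ let $w(x)=\|(x,1)\|/\sqrt{d+1}$ and $\omega(x)=(x,1)/\|(x,1)\|\in S^d$. We define kernels on the cube by
\[
\bS(x,y)=w(x)w(y)\,\Sigma(\omega(x)\cdot\omega(y)),\qquad\bX(x,y)=w(x)w(y)\,\Xi(\omega(x)\cdot\omega(y)).
\]
\end{definition}

The functions $\kappa_0$, $\kappa_1$, $\Phi$, $\Sigma$, and $\Xi$ are power series with nonnegative coefficients. We have $\Phi(1)=\Xi(1)=1$, $\rho_j'=\chi^jp_j$, $\Sigma'=p_H$, and $\bX(x,x)\le1$.

For such a power series $F$, let $\lambda_k(F)$ be the eigenvalue of the kernel $F(\omega\cdot\omega')$ on the spherical harmonics of degree $k$, with respect to the uniform probability measure on $S^d$. Its multiplicity is of order $(k+1)^{d-1}$. We write $\|\cdot\|_\Sigma$ and $\|\cdot\|_\Xi$ for the norms of the reproducing kernel Hilbert spaces of $\bS$ and $\bX$. If $\Gamma_k$ denotes the component of degree $k$ of a function $\Gamma$ on $S^d$, then for $F\in\{\Sigma,\Xi\}$
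\begin{equation}\label{eq:rkhs}
\|h\|_F^2=\inf\Bigl\{\sum_{k\ge0}\|\Gamma_k\|^2_{L^2(S^d)}/\lambda_k(F)\colon h=w\,(\Gamma\circ\omega)\Bigr\}.
\end{equation}

\section{Spectral estimates for the limit kernels}\label{sec:spectrum}

The main result of this section is Proposition~\ref{prop:spectrum}, which determines the eigenvalues of $\Sigma$ and $\Xi$ up to constants that do not depend on the depth. For $s=0$, fixed $H$, and $k\to\infty$ it agrees with \cite{BB}. In Subsection~\ref{sub:tauber} we reduce the eigenvalues to derivatives of the kernels by a Tauberian argument. In Subsection~\ref{sub:corr} we follow the correlations through the layers; for $s=0$, estimates of this type appear in \cite{BGW}. The two are combined in Subsection~\ref{sub:eig}.

\subsection{Eigenvalues of power series}\label{sub:tauber}

\begin{lemma}\label{lem:tauber}
Let $r\in\{1,2\}$ and $\gamma<d+2r$, and let $g\colon[1,\infty)\to(0,\infty)$ satisfy $t\ls g(tk)/g(k)\ls t^\gamma$ for all $t,k\ge1$. Let $F$ and $G$ be power series such that $F$, $G$, and $F^{(r)}-(1+\rho)G$ have nonnegative coefficients and $F(1)<\infty$. Assume for all real $k\ge1$ that
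\[
F^{(r)}(1-k^{-2})\asymp G(1-k^{-2})\asymp g(k).
\]
Then $\lambda_k(F)\ge\lambda_{k+2}(F)$ for all $k\in\N_0$, and $\lambda_k(F)\asymp k^{-d-2r}g(k)$ for all integers $k\ge2$, with constants that may also depend on $\gamma$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tauber}]
By the Funk--Hecke and Rodrigues formulas (cf.\ \cite{AM}), $\lambda_k(\rho^n)$ vanishes unless $n-k\in2\N_0$, and in that case
\[
\lambda_k(\rho^n)=c_d\,\frac{n!\;\Gamma((n-k+1)/2)}{2^k(n-k)!\;\Gamma((n+k+d+1)/2)},\qquad\frac{\lambda_{k+2}(\rho^n)}{\lambda_k(\rho^n)}=\frac{n-k}{n+k+d+1}.
\]
This gives the monotonicity. For $k\in\{0,1\}$ and $n\ge1$ the first expression is of order $n^{-d/2}$. Multiplying the ratios, we obtain for $n\ge1$ with $n-k\in2\N_0$ that
\begin{equation}\label{eq:monomial}
\lambda_k(\rho^n)\ls n^{-d/2}e^{-ck^2/n},\qquad\text{and}\qquad\lambda_k(\rho^n)\gs n^{-d/2}\ \text{ if }n\ge k^2.
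\end{equation}
Let $a_n$, $b_n$, $c_n$ be the coefficients of $F$, $G$, $F^{(r)}$. Then $c_n\asymp(n+r)^ra_{n+r}$ and $b_n\le\min\{c_n,c_{n+1}\}$. For $t\ge1$ we have
\begin{equation}\label{eq:partial}
\textstyle\sum_{n\le4t^2}c_n\ls F^{(r)}(1-(2t)^{-2})\ls g(t).
\end{equation}
Let $k\ge2$. Only indices $n\ge k\ge r$ contribute to $\lambda_k(F)=\sum_na_n\lambda_k(\rho^n)$. We split this sum into the blocks $t^2\le n<4t^2$ with $t\in\{1,2,4,\dots\}$. By \eqref{eq:monomial}, \eqref{eq:partial}, and $\gamma<d+2r$,
\[
\lambda_k(F)\ls\textstyle\sum_tt^{-d-2r}g(t)e^{-ck^2/t^2}\ls k^{-d-2r}g(k).
\]

For the lower bound let $R$ be a large constant and consider the series $G(1-(Rk)^{-2})\asymp g(Rk)$. By \eqref{eq:partial}, its terms with $n\le k^2$ contribute at most $Cg(k)\le Cg(Rk)/R$. Its terms with $n>R^4k^2$ contribute at most $Cg(Rk)\sum_{t\in\{R,2R,4R,\dots\}}t^\gamma e^{-t^2}$. For large $R$ it follows that $\sum_{k^2<n\le R^4k^2}b_n\gs g(k)$. For each $n$ in this range choose $n'\in\{n+r,n+r+1\}$ with the parity of $k$. Then $a_{n'}\gs k^{-2r}b_n$ and $\lambda_k(\rho^{n'})\gs k^{-d}$, and each $n'$ is chosen at most twice. Summation over $n$ proves Lemma~\ref{lem:tauber}.
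\end{proof}

\subsection{Propagation of correlations}\label{sub:corr}

\begin{lemma}\label{lem:corr}
Let $\rho\in[0,1)$, $u_j=\sqrt{1-\rho_j}$, $u=u_0$, and $\Lambda_j=\sum_{i=0}^{j-1}\chi^{i/2}$. Then for all $j\in\N_0$
\begin{enumerate}[(i)]
\item $\chi^{j/2}/u_j\asymp1/u+\Lambda_j$ and
\item $p_j\asymp(1+\Lambda_ju)^{-\beta}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
The function $\Phi$ maps $[0,1)$ into itself. For $t\in(0,1]$ let $\bar\kappa(t)\in[\frac12,1)$ be the average of $\kappa_0$ over $[1-t^2,1]$. Then $u_{j+1}^2=\chi u_j^2\,\bar\kappa(u_j)$ and
\begin{equation}\label{eq:taylor}
\kappa_0(1-t^2)=1-\tfrac{\sqrt2}\pi t+O(t^3),\qquad\bar\kappa(t)=1-\tfrac{2\sqrt2}{3\pi}t+O(t^3).
\end{equation}
Hence $\sqrt\chi/u_{j+1}-1/u_j=(\bar\kappa(u_j)^{-1/2}-1)/u_j\asymp1$. We multiply by $\chi^{j/2}$ and sum to obtain (i).

Let $s=0$. By \eqref{eq:taylor} we have $\ln\kappa_0(\rho_i)=3\ln(u_{i+1}/u_i)+O(u_i^2)$, and (i) gives $\sum_iu_i^2\ls1$. Therefore $p_j\asymp(u_j/u)^3\asymp(1+ju)^{-3}$.

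Let $s=1$ and let $j_0\in\N_0$ be minimal with $\chi^{j_0/2}u\ge1$. Since $u_i\le\chi^{i/2}u$, we have $\sum_{i<j_0}u_i\ls1$. Thus $p_j\asymp1$ for $j\le j_0$. Item (i) gives $\rho_{j_0}\le1-c$. The function $\Phi$ is strictly convex and fixes $0$ and $1$, so $\Phi(\rho)/\rho$ is bounded away from $1$ on $(0,1-c]$. Hence $\rho_i$ decays geometrically for $i\ge j_0$. As $\kappa_0(\rho_i)=\frac12(1+O(\rho_i))$ and $\chi^{\beta/2}=2$, we get $p_j\asymp2^{j_0-j}\asymp(\chi^{j/2}u)^{-\beta}$ for $j\ge j_0$. Finally, $1+\Lambda_ju\asymp\max\{1,\chi^{j/2}u\}$. This proves Lemma~\ref{lem:corr}.
\end{proof}

\subsection{Eigenvalues at every depth}\label{sub:eig}

\begin{prop}\label{prop:spectrum}
For all integers $k\ge2$,
\[
\lambda_k(\Sigma)\asymp\frac1{k^2B(k)}\qquad\text{and}\qquad\lambda_k(\Xi)\asymp\frac{1+sH/k^2}{A(k)}.
\]
Moreover, $\lambda_0\ge\lambda_2$ and $\lambda_1\ge\lambda_3$ for both kernels.
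\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:spectrum}]
We evaluate all functions at $\rho=1-k^{-2}$ for real $k\ge1$, so that $u=1/k$. Let $e_i$ be the derivative of $\ln\kappa_0(\rho_i)$ with respect to $\rho$. Since $\kappa_0'(\rho_i)\asymp1/u_i$, Lemma~\ref{lem:corr} gives
\[
e_i\asymp\chi^ip_i/u_i\asymp k\,\chi^{i/2}(1+\Lambda_i/k)^{1-\beta}.
\]
Note that $\chi^{i/2}=\Lambda_{i+1}-\Lambda_i$, $1+\Lambda_{i+1}/k\asymp1+\Lambda_i/k$, and $e_0\asymp e_1$. As $\beta>2$ and $H\ge2$, it follows that
\begin{equation}\label{eq:esum}
\sum_{i=1}^{H-1}e_i\asymp\sum_{i=0}^{H-1}e_i\asymp k\int_0^\Lambda(1+t/k)^{1-\beta}\,\dx t\asymp\frac{\Lambda k}{1+\Lambda/k}.
\end{equation}
Thus $\Sigma''=p_H\sum_{i<H}e_i\asymp\Lambda k(1+\Lambda/k)^{-\beta-1}$. Write $p_H=\kappa_0\tilde p$ with $\tilde p=\prod_{i=1}^{H-1}\kappa_0(\rho_i)$. The series $\kappa_0-(1+\rho)/\pi$ has nonnegative coefficients. With $G=\tilde p'/\pi$, the same is therefore true for $\Sigma''-(1+\rho)G$. By \eqref{eq:esum} we have $G\asymp\Sigma''$. Lemma~\ref{lem:tauber} with $r=2$ and $\gamma=\beta+2$ yields the assertions on $\Sigma$.

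Next, differentiation gives
\[
Z\,\Xi'=p_H\Bigl[H+\sum_{i=1}^{H-1}e_i\sum_{j=1}^i\chi^{1-j}\kappa_1(\rho_{j-1})/p_j\Bigr],
\]
where $\kappa_1(\rho_{j-1})\asymp1$. If $s=0$, then $Z=H$, the inner sum is of order $i(1+i/k)^3$, and the bracket is of order $H^2k(1+H/k)$. If $s=1$, then $Z\asymp1$ and $\chi^{-j}/p_j\asymp\chi^{-j}+(2/\chi)^jk^{-\beta}$. Since $1<\chi<2$, the inner sum is of order $1+\chi^{-i}/p_i$. Moreover, $e_i\chi^{-i}/p_i\asymp1/u_i\asymp k\chi^{-i/2}+1$. By \eqref{eq:esum} the bracket is then of order $H+\Lambda k/(1+\Lambda/k)$. In both cases
\[
\Xi'\asymp g(k):=\Lambda k\,(1+\Lambda/k)^{-\alpha-1}(1+sH/k^2).
\]
We have $g(k)\asymp\Lambda^{-\alpha}(k^{\alpha+2}+sHk^\alpha)$ for $k\le\Lambda$ and $g(k)\asymp\Lambda k$ for $k\ge\Lambda$. So $g$ satisfies the growth condition of Lemma~\ref{lem:tauber} with $\gamma=\alpha+2$. Since $\kappa_1(\rho)=\rho_1/\chi+s/\pi$, the function $\Xi$ is a power series in $\rho_1$ with nonnegative coefficients. As $\rho_1'=\chi\kappa_0$, the series $G=\Xi'/(\pi\kappa_0)$ has nonnegative coefficients, and so does $\Xi'-(1+\rho)G$. Lemma~\ref{lem:tauber} with $r=1$ finishes the proof of Proposition~\ref{prop:spectrum}.
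\end{proof}

\begin{cor}\label{cor:high}
Assume $\Lambda\le2^q$ and let $v=\Lambda/(q+\Lambda)^3$. Let $U$ be the span of the functions $w\,(Y\circ\omega)$, where $Y$ is a spherical harmonic of degree less than $q$. Let $\bS_{\ge}$ be the kernel obtained from $\bS$ by keeping only the degrees $k\ge q$. Then $\dim U\ls q^d$, and
\begin{enumerate}[(i)]
\item $\dist_{L^2}(h,U)^2\ls\|h\|_\Xi^2/A(q)$ for all $h$,
\item the integral operator of $\bS_\ge$ on $L^2$ has norm at most $C\lambda_*$, and we have $\iint\bS_\ge^2\ls q^d\lambda_*^2$ and $\sup_x\bS_\ge(x,x)\ls v$,
\item $v\ls A(q)\lambda_*$ and $q^2v\ls(q^d/B(q))^{1/2}$, and if $\Lambda\le q$, then $v\ls q^d\lambda_*$.
\end{enumerate}
\end{cor}

\begin{proof}[Proof of Corollary~\ref{cor:high}]
We have $w\le1$, and the image of Lebesgue measure under $\omega$ has a bounded density on $S^d$. It therefore suffices to prove (i) and (ii) on the sphere. The assumption $\Lambda\le2^q$ implies $sH\ls q$. For $k\ge q$, Proposition~\ref{prop:spectrum} hence gives
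\[
\lambda_k(\Xi)\ls1/A(q)\qquad\text{and}\qquad\lambda_k(\Sigma)\ls\lambda_*(q/k)^{d+2-\beta}.
\]
With \eqref{eq:rkhs}, the first bound proves (i). The second proves the first two claims in (ii), because $2(d+2-\beta)>d$. By the addition formula for spherical harmonics,
\[
\bS_\ge(x,x)\ls\sum_{k\ge q}k^{d-1}\lambda_k(\Sigma)\ls\sum_{k\ge q}k^{-3}\min\{\Lambda/k,(k/\Lambda)^\beta\}\ls v.
\]
If $\Lambda\le q$, then $q^2v\asymp\Lambda/q\asymp q^d/B(q)$ and $A(q)\asymp B(q)$. If $\Lambda>q$, then $q^2v\asymp(q/\Lambda)^2$, $A(q)/B(q)\asymp(q/\Lambda)^{\beta-\alpha}$, and $q^d/B(q)\asymp(q/\Lambda)^\beta$. Since $\beta-\alpha\le2$ and $\beta<4$, item (iii) follows. This proves Corollary~\ref{cor:high}.
\end{proof}

\section{Analysis of the approximation error}\label{sec:approx}

In Lemma~\ref{lem:jackson} we approximate the target, and also the initial residual, by functions of controlled norm in the two reproducing kernel Hilbert spaces. The tool is the Jackson kernel of Newman \& Shapiro \cite{NS}. In Lemma~\ref{lem:hard} we show that a short list of low-dimensional affine spaces cannot approximate all Lipschitz functions. This is the classical construction of \cite{KT}, combined with a count of sign patterns.

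\subsection{Upper bounds}

\begin{lemma}\label{lem:jackson}
Let $g=\cE$ or $g=\cE-f_{\Theta_{1,0}}$. Then there exists a function $u$, which is deterministic in the first case and determined by $\Theta_{1,0}$ in the second, such that
\[
\E\|u-g\|_\mu^2\ls q^{-2},\qquad\E\|u\|_\Sigma^2\ls B(q),\qquad\E\|u\|_\Xi^2\ls A(q)/q^2 .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:jackson}]
We first write $g=w\,(\Gamma\circ\omega)$ with a random Lipschitz function $\Gamma$ on $S^d$ such that
\begin{equation}\label{eq:meanlip}
\E\,\Gamma(\omega)^2\ls1\qquad\text{and}\qquad\E|\Gamma(\omega)-\Gamma(\omega')|^2\ls\|\omega-\omega'\|^2 .
\end{equation}
For $\cE$ we take a Lipschitz extension of $(\cE/w)\circ\omega^{-1}$. For $f_{\Theta_{1,0}}$, positive homogeneity allows us to take the output of the network started at $z_1=G_1\omega$. For all $a,b\in\R$ we have
\[
(\sigma(a)-\sigma(b))^2+(\sigma(-a)-\sigma(-b))^2\le(a-b)^2 .
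\]
Since the law of $z_\ell$ is symmetric and $P$ is a projection, the quantity $\E|z_{\ell,i}(\omega)-z_{\ell,i}(\omega')|^2$ is nonincreasing in $\ell$. It equals $\|\omega-\omega'\|^2$ for $\ell=1$. The same holds with $0$ in place of $\omega'$. This proves \eqref{eq:meanlip}.

By Fatou's lemma, \eqref{eq:meanlip} implies $\E\int_{S^d}\|\nabla\Gamma\|^2\ls1$. Hence $\E\sum_k(1+k)^2\|\Gamma_k\|_{L^2(S^d)}^2\ls1$. By \cite{NS} there is a polynomial $Q$ of degree at most $q$, nonnegative on $[-1,1]$, with
\[
\int_{S^d}Q(\omega\cdot\omega')\,\dx\omega'=1\qquad\text{and}\qquad\int_{S^d}Q(\omega\cdot\omega')\|\omega-\omega'\|^2\,\dx\omega'\ls q^{-2}.
\]
Let $u(x)=w(x)\int Q(\omega(x)\cdot\omega')\Gamma(\omega')\,\dx\omega'$. Jensen's inequality and \eqref{eq:meanlip} give $\E|u(x)-g(x)|^2\ls q^{-2}$ for every $x$. Convolution with $Q$ multiplies each $\Gamma_k$ by a number in $[-1,1]$, which is zero for $k>q$. By \eqref{eq:rkhs} and Proposition~\ref{prop:spectrum},
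\[
\E\|u\|_\Sigma^2\ls\max_{1\le k\le q}B(k)=B(q),\qquad\E\|u\|_\Xi^2\ls\max_{1\le k\le q}A(k)/k^2=A(q)/q^2 .
\]
This proves Lemma~\ref{lem:jackson}.
\end{proof}

\subsection{Lower bounds}

\begin{lemma}\label{lem:hard}
For every $r\in\N$ there exist $n\in\N$ and $1$-Lipschitz functions $\cE_\xi\colon[0,1]^d\to[0,1]$, $\xi\in\{-1,1\}^n$, such that
\begin{enumerate}[(i)]
\item $|\cE_\xi-\frac12|\le r^{-1/d}$, and each value $\cE_\xi(x)$ depends on only one coordinate of $\xi$, and
\item if $\cA$ is a union of at most $e^r$ affine spaces of measurable functions, each of dimension at most $r$, and $\xi$ is uniformly distributed, then
\[
\E\inf_{F\in\cA}\|\fc\circ F-\cE_\xi\|_{L^1}\gs r^{-1/d}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Let $p=\lceil(64r)^{1/d}\rceil$ and $n=p^d$. Divide the cube into the cubes $Q_i=y_i+[0,1/p]^d$, $1\le i\le n$, and set $\cE_\xi(x)=\frac12+\xi_i\dist(x,\partial Q_i)$ on $Q_i$. These functions are $1$-Lipschitz and satisfy (i).

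Fix $y\in[\frac1{4p},\frac3{4p}]^d$. To $F\in\cA$ we assign the sign vector whose $i$-th entry is $1$ if $F(y_i+y)>\frac12$ and $-1$ otherwise. The positivity sets of an affine space of dimension at most $r$ have VC dimension at most $r$ \cite{WD}. By Sauer's lemma, at most $e^r(en/r)^r$ sign vectors occur. By Hoeffding's inequality and $n\ge64r$, the probability that one of them differs from $\xi$ in at most $n/4$ entries is at most $e^r(en/r)^re^{-n/8}\le\frac12$. At every entry where the signs differ we have $|\fc\circ F-\cE_\xi|(y_i+y)\ge1/(4p)$. Integration over $y$ bounds the expectation in (ii) from below by $2^{-d}/(32p)$. This proves Lemma~\ref{lem:hard}.
\end{proof}

\section{DNNs of finite width}\label{sec:width}

In this section we show that a DNN of polynomial width is described by $\bS$ and $\bX$. Estimates of this kind are known for $s=0$ \cite{ALS,Arora,BGW}. We use the Gaussian conditioning of \cite{Arora} and the sparse sign-change argument of \cite{ALS}. We give the proofs because we need centered rows, trainable biases, and failure probabilities much smaller than $1/K$.

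Let $T=m^{c_0}$ with a small constant $c_0>0$, and let $\tau=T/\sqrt m$. We write $a\pl b$ if $a\le T^Cb$. We call an event \emph{likely} if its probability is at least $1-e^{CT-T^2}$. In both cases $C$ does not depend on $c_0$. An intersection of $e^{CT}$ likely events is likely.

We first choose $c_0$ so small that each of the finitely many factors $T^C$ below is at most $m^{1/100}$. We then choose $C_0$ in \eqref{eq:width} so large that $T$ exceeds each of $\ln m$, $\Lambda$, $\ln K$, $\sum_n|I_n|$, $A(q)$, and $1/\lambda_*$ by any constant factor that we need. In this section $\theta$ has the law \eqref{eq:init}.

\subsection{The covariance kernel}

Given the hidden layers, $f_\theta$ is a centered Gaussian process with covariance
\[
\widehat\bS(x,y)=\tfrac2m\bigl\langle P\sigma(z_H(x)),P\sigma(z_H(y))\bigr\rangle .
\]

\begin{lemma}\label{lem:forward}
It is likely that $\sup_{x,y}|\widehat\bS(x,y)-\bS(x,y)|\pl m^{-1/2}$. Moreover, let $x,y\in[0,1]^d$ and $\rho=\omega(x)\cdot\omega(y)$. Then it is likely that for all $1\le\ell\le H$
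\begin{enumerate}[(i)]
\item the conditional variance of $z_{\ell,i}(x)$ given the earlier layers is of order $\chi^{-\ell}$,
\item $\bigl|\frac2m\langle\sigma(z_\ell(x)),\sigma(z_\ell(y))\rangle-w(x)w(y)\chi^{1-\ell}\kappa_1(\rho_{\ell-1})\bigr|\pl m^{-1/2}$, and
\item $\bigl|\frac2m\#\{i\colon z_{\ell,i}(x)>0,\ z_{\ell,i}(y)>0\}-\kappa_0(\rho_{\ell-1})\bigr|\pl m^{-1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:forward}]
Given the earlier layers, the $m$ pairs $(z_{\ell,i}(x),z_{\ell,i}(y))$ are i.i.d.\ centered Gaussian vectors. For $\ell=1$ their variances are $w(x)^2$ and $w(y)^2$, and their correlation is $\rho$. With $a=\sigma(z_\ell(x))$ and $a'=\sigma(z_\ell(y))$, the conditional covariance in the next layer is
\[
\tfrac2m\langle Pa,Pa'\rangle=\tfrac2m\textstyle\sum_ia_ia_i'-2s\bigl(\frac1m\sum_ia_i\bigr)\bigl(\frac1m\sum_ia_i'\bigr).
\]
By \eqref{eq:arccos} and Bernstein's inequality, it is likely that each layer multiplies the variances by $\chi^{-1}(1+O(\tau))$ and sends the correlation $\hat\rho$ to $\Phi(\hat\rho)+O(\tau)$. Since $\Phi$ is $\chi$-Lipschitz, the accumulated error is $O(\tau\sum_{j<H}\chi^j)=O(\tau\Lambda^2)$. This gives (i), (ii), and the bound for $\widehat\bS(x,y)$ at the fixed pair. Item (iii) follows from Hoeffding's inequality and the H\"older continuity of $\kappa_0$ with exponent $\frac12$.

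The standard bound for the norm of a Gaussian matrix shows that the event
\begin{equation}\label{eq:crude}
\|(W_1\ \,b_1)\|\le C\sqrt m,\qquad\|W_\ell\|\le5\quad(2\le\ell\le H+1)
\end{equation}
is likely. On this event $\widehat\bS$ is $C^H$-Lipschitz. The kernel $\bS$ is $C$-Lipschitz because $0\le\Sigma'\le1$. A net of $(C^Hm)^{2d}\le e^{CT}$ pairs gives the uniform bound and finishes the proof of Lemma~\ref{lem:forward}.
\end{proof}

\subsection{The tangent kernel}

For an input $x$ let $D_\ell$ be the diagonal matrix that indicates the positive entries of $z_\ell$. Let $\delta_{H+1}=1$, $\psi_\ell=W_{\ell+1}^T\delta_{\ell+1}$, and $\delta_\ell=D_\ell\psi_\ell$. The components of $\nabla f_\theta(x)$ are $\delta_1x^T$, the matrices $\delta_{\ell+1}\sigma(z_\ell)^T$, and the vectors $\delta_\ell$. For $1\le k<\ell\le H+1$ let
\[
J_{\ell,k}=W_\ell D_{\ell-1}W_{\ell-1}\cdots D_{k+1}W_{k+1},
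\]
so that $\psi_k=J_{H+1,k}^T$. Let $\widehat\bX(x,y)=\frac2{mZ}\langle\nabla f_\theta(x),\nabla f_\theta(y)\rangle$.

\begin{lemma}\label{lem:backward}
Let $x,y\in[0,1]^d$.
\begin{enumerate}[(i)]
\item If $e$ is a unit vector determined by the first $k$ layers, $e'$ is a deterministic unit vector, and $t>0$, then $\P(|\langle e',J_{\ell,k}e\rangle|>t)\le He^{-cm/H^2}+2e^{-mt^2/16}$.
\item It is likely that $\max_\ell\|\delta_\ell(x)\|\le2$ and $|\widehat\bX(x,y)-\bX(x,y)|\pl m^{-1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:backward}]
Let $a$ be a vector determined by the layers before $j$. Given these layers, $\|D_jW_ja\|^2$ is a sum of $m$ i.i.d.\ subexponential variables. By symmetry its mean is at most $\|a\|^2$. By Bernstein's inequality it exceeds $(1+1/H)\|a\|^2$ with probability at most $e^{-cm/H^2}$. Outside an event of probability $He^{-cm/H^2}$ we therefore have $\|D_{\ell-1}W_{\ell-1}\cdots D_{k+1}W_{k+1}e\|\le2$. In that case $\langle e',J_{\ell,k}e\rangle$ is conditionally Gaussian with variance at most $8/m$. This proves (i).

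Let $\Pi_\ell$ be the orthogonal projection onto the span of $P\sigma(z_\ell(x))$ and $P\sigma(z_\ell(y))$. We may realize the Gaussian matrices successively as $G_{\ell+1}=G'_{\ell+1}\Pi_\ell+G''_{\ell+1}(I-\Pi_\ell)$, with independent standard Gaussian matrices $G'_{\ell+1}$ and $G''_{\ell+1}$. Then none of the vectors $z_j(x)$, $z_j(y)$ depends on the matrices $G''$. Consequently, $G''_{\ell+1}$ is independent of $\Pi_\ell$ and of $D_\ell$ and $\delta_{\ell+1}$ at both inputs. At either input,
\[
\psi_\ell=\sqrt{2/m}\,(G''_{\ell+1})^T\delta_{\ell+1}+\Pi_\ell\psi_\ell-\sqrt{2/m}\,(I-P+\Pi_\ell)(G''_{\ell+1})^T\delta_{\ell+1}.
\]
By (i), it is likely that the second term has norm $O(\tau)$. The third term is a Gaussian vector in a space of dimension at most three, so it is likely that its norm is $O(\tau\|\delta_{\ell+1}\|)$. We apply Bernstein's inequality to the first term and use Lemma~\ref{lem:forward}(iii). This shows that it is likely that
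\[
\bigl|\langle\delta_\ell(x),\delta_\ell(y)\rangle-\kappa_0(\rho_{\ell-1})\langle\delta_{\ell+1}(x),\delta_{\ell+1}(y)\rangle\bigr|\pl m^{-1/4}
\]
whenever $\|\delta_{\ell+1}\|\le2$ at both inputs. The same holds for the pairs $(x,x)$ and $(y,y)$. Since $0\le\kappa_0\le1$, downward induction gives $\|\delta_\ell\|\le2$ and
\[
\Bigl|\langle\delta_{j+1}(x),\delta_{j+1}(y)\rangle-\prod_{i=j}^{H-1}\kappa_0(\rho_i)\Bigr|\pl m^{-1/4}.
\]
The first layer and the biases contribute $O(H/m)$ to $\widehat\bX(x,y)$. Lemma~\ref{lem:forward}(ii) and Definition~\ref{def:kernels} now give (ii). This proves Lemma~\ref{lem:backward}.
\end{proof}

\begin{lemma}\label{lem:stable}
Let $x\in[0,1]^d$. Then it is likely that all $\theta',\theta''$ at distance at most $m^{-1/3}$ from $\theta$ satisfy
\begin{enumerate}[(i)]
\item $\|\nabla f_{\theta'}(x)-\nabla f_\theta(x)\|\pl m^{5/12}$ and
\item $|f_{\theta''}(x)-f_{\theta'}(x)-\langle\nabla f_\theta(x),\theta''-\theta'\rangle|\pl m^{5/12}\|\theta''-\theta'\|$.
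\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
We stack the hidden layers. Let $\zeta=(z_1,\dots,z_H)/\sqrt m$ and $\psi=(\psi_1,\dots,\psi_H)$. Let $D$ have the diagonal blocks $D_\ell$, and let $\bW$ have the blocks $W_2,\dots,W_H$ directly below the diagonal. Then
\[
\zeta=\bW D\zeta+\mathbf b,\qquad\psi=\bW^TD\psi+\mathbf v,
\]
where $\mathbf b=(W_1x+b_1,b_2,\dots,b_H)/\sqrt m$ and $\mathbf v=(0,\dots,0,W_{H+1}^T)$. The matrix $J=(I-\bW D)^{-1}\bW$ has the blocks $J_{\ell,k}$. We have $(I-\bW D)^{-1}=I+JD$ and $(I-\bW^TD)^{-1}=I+J^TD$.

Let $n_0=\lceil m/T^3\rceil$. We apply Lemma~\ref{lem:backward}(i) with $t=1/(4H)$ to $\frac14$-nets of the unit spheres of all coordinate subspaces of dimension $n_0$. There are at most $(9m)^{2n_0}$ pairs of net points, and $n_0\ln(9m)$ is much smaller than $m/H^2$. So it is likely that all $n_0\times n_0$ submatrices of the blocks have norm at most $1/(2H)$. Then all $n_0\times n_0$ submatrices of $J$ have norm at most $\frac12$, and $\|J\|\le\lceil mH/n_0\rceil\pl1$.

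By Lemmas~\ref{lem:forward} and~\ref{lem:backward}(i), it is also likely that $\|\zeta\|\pl1$ and $\|\psi\|_\infty\pl m^{-1/2}$. By Lemma~\ref{lem:forward}(i) and Hoeffding's inequality, it is likely that $\#\{i\colon|\zeta_i|\le m^{-2/3}\}\pl m^{5/6}$. We work on the intersection of these events.

Primes refer to $\theta'$. Let $\Delta=\zeta'-\zeta$ and let $S$ be the set of coordinates on which $D'\ne D$. Subtracting the equations for $\zeta'$ and $\zeta$ gives
\begin{equation}\label{eq:pert}
\Delta=Je+(I+JD)\xi,\qquad e=(D'-D)\zeta',\qquad\xi=(\bW'-\bW)D'\zeta'+\mathbf b'-\mathbf b .
\end{equation}
Suppose that $\|\Delta\|\le m^{-1/4}$. Then $\|\xi\|\pl m^{-1/3}$. For $i\in S$ we have $|\Delta_i|\ge\max\{|\zeta_i|,|e_i|\}$. Hence $|S|\pl m^{5/6}$, and in particular $|S|\le n_0$. Since $e$ is supported on $S$, restricting \eqref{eq:pert} to $S$ yields $\|e\|\le\frac12\|e\|+(1+\|J\|)\|\xi\|$. It follows that $\|e\|+\|\Delta\|\pl m^{-1/3}$, so $\|\Delta\|\le\frac12m^{-1/4}$. By continuity of $\Delta$ along the segment from $\theta$ to $\theta'$, the supposition holds on the whole ball.

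In the same way,
\[
\psi'-\psi=J^T(D'-D)\psi'+(I+J^TD)\xi',\qquad\xi'=(\bW'-\bW)^TD'\psi'+\mathbf v'-\mathbf v,
\]
where $\|\xi'\|\le m^{-1/3}(1+\|\psi'\|)$. Restriction to $S$ gives $\|\psi'_S\|\le2\|\psi_S\|+2(1+\|J\|)\|\xi'\|$, and $\|\psi_S\|\le|S|^{1/2}\|\psi\|_\infty\pl m^{-1/12}$. Hence
\[
\|\psi'_S\|+\|\psi'-\psi\|\pl m^{-1/12}+m^{-1/3}\|\psi'-\psi\|.
\]
The last term can be absorbed on the left. Thus $\|D'\psi'-D\psi\|\pl m^{-1/12}$. Together with $\|\Delta\|\pl m^{-1/3}$ and the formula for the gradient, this proves (i).

The map $\theta'\mapsto f_{\theta'}(x)$ is locally Lipschitz, and its derivative equals $\nabla f_{\theta'}(x)$ almost everywhere. So (i) implies (ii). This proves Lemma~\ref{lem:stable}.
\end{proof}

\section{Analysis of the optimization error}\label{sec:opt}

In Subsection~\ref{sub:linear} we replace SGD by a linear recursion. Its energy inequality, Lemma~\ref{lem:energy}, is the classical worst-case analysis of the least mean squares algorithm \cite{CLW}. Subsection~\ref{sub:upper} contains the upper bounds. The bound for random initializations is a small ball estimate of the type studied in \cite{KL,VZ}. In Subsection~\ref{sub:lower} we prove the joint lower bound in $K$ and $N$.

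\subsection{Linearization of stochastic gradient descent}\label{sub:linear}

Let $\pi_j=\sum_{n\colon j\in I_n}\eta_n/|I_n|$, so that $\sum_j\pi_j\le N$. We define linear operators by $S_0g=0$ and
\[
S_ng=S_{n-1}g+\frac{\eta_n}{|I_n|}\sum_{j\in I_n}(g-S_{n-1}g)(X_j)\,\bX(X_j,\cdot).
\]
The linearized runs are $F_{k,0}=f_{\Theta_{k,0}}$ and $F_{k,n}=F_{k,0}+S_n(\cE-F_{k,0})$.

\begin{lemma}\label{lem:energy}
For all functions $g$, all $u$ with $\|u\|_\Xi<\infty$, and all $n\le N$,
\[
\|S_ng-u\|_\Xi^2+\sum_{i=1}^n\frac{\eta_i}{|I_i|}\sum_{j\in I_i}(S_{i-1}g-u)(X_j)^2\le\|u\|_\Xi^2+\sum_j\pi_j(g-u)(X_j)^2 .
\]
In particular, $\|S_ng\|_\infty^2\le\|S_ng\|_\Xi^2\le\sum_j\pi_jg(X_j)^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Let $h=S_{i-1}g$, and let a bar denote the average over the points $X_j$ with $j\in I_i$. The reproducing property, $\bX(x,x)\le1$, and $\eta_i\le1$ give
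\[
\|S_ig-u\|_\Xi^2-\|h-u\|_\Xi^2\le2\eta_i\,\overline{(g-h)(h-u)}+\eta_i\,\overline{(g-h)^2}=\eta_i\,\overline{(g-u)^2}-\eta_i\,\overline{(h-u)^2}.
\]
Summation over $i$ gives the first claim. The choice $u=0$ finishes the proof of Lemma~\ref{lem:energy}.
\end{proof}

\begin{lemma}\label{lem:coupling}
We have $\E\int\max_{k\le K,\,n\le N}|\cN_{\Theta_{k,n}}-\fc\circ F_{k,n}|^2\,\dx\mu\le T^{-2}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
Fix $x$ and condition on the samples. Let $\mathcal X$ consist of $x$ and the at most $T$ samples used in \eqref{eq:sgd}. As $K\le e^T$, it is likely that, for all runs, $|F_{k,0}|\pl1$ on $\mathcal X$ and the conclusions of Lemmas~\ref{lem:backward}(ii) and~\ref{lem:stable} hold at all points of $\mathcal X$. Lemma~\ref{lem:energy} then gives $|F_{k,n}|\pl1$ on $\mathcal X$.

Fix $k$ and let $h_n=f_{\Theta_{k,n}}-F_{k,n}$. Suppose that $|h_i|\le1$ on $\mathcal X$ for all $i<n$. Then the residuals in the first $n$ steps are $\pl1$. Inside the ball of Lemma~\ref{lem:stable} the gradients have norm $\pl\sqrt m$. So each of these steps has length $\pl m^{-1/2}$, and the iterates stay in the ball. Lemmas~\ref{lem:backward}(ii) and~\ref{lem:stable} show that, on $\mathcal X$ and for $i\le n$,
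\[
h_i=h_{i-1}-\frac{\eta_i}{|I_i|}\sum_{j\in I_i}h_{i-1}(X_j)\bX(X_j,\cdot)+r_i\qquad\text{with }|r_i|\pl m^{-1/12}.
\]
By linearity, $h_n=\sum_{i\le n}(r_i-S_{i,n}r_i)$, where $S_{i,n}$ is defined like $S_n$ from the steps $i+1,\dots,n$. Lemma~\ref{lem:energy} yields $|h_n|\le N(1+\sqrt N)\max_{i\le n}\max_{\mathcal X}|r_i|\pl m^{-1/12}$ on $\mathcal X$. By induction, $|h_n(x)|\le T^{-2}$ for all $n$ and all runs. The function $\fc$ is $1$-Lipschitz, and off the likely event the integrand is at most $1$. Fubini's theorem finishes the proof of Lemma~\ref{lem:coupling}.
\end{proof}

\subsection{Upper bounds for the optimization error}\label{sub:upper}

\begin{prop}\label{prop:smallball}
We have $\P(\|f_{\Theta_{1,0}}-\cE\|_\mu\le C/q)\ge e^{-CB(q)}$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:smallball}]
Write $B=B(q)$. By Lemma~\ref{lem:forward}, with probability at least $\frac12$ the hidden layers satisfy $\sup|\widehat\bS-\bS|\le\lambda_*/2$. We condition on such hidden layers. Then $f=f_{\Theta_{1,0}}$ is Gaussian. We identify kernels with their integral operators on $L^2(\mu)$, and we let $t_1\ge t_2\ge\dots$ be the eigenvalues of $\widehat\bS$. A Gaussian integral in each eigendirection gives
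\begin{equation}\label{eq:laplace}
-2\ln\E\exp\Bigl(-\frac{\|f-\cE\|_\mu^2}{2\lambda_*}\Bigr)=\bigl\langle\cE,(\widehat\bS+\lambda_*)^{-1}\cE\bigr\rangle+\sum_i\ln(1+t_i/\lambda_*).
\end{equation}
As operators, $\widehat\bS+\lambda_*\ge\frac12(\bS+\lambda_*)$. By Lemma~\ref{lem:jackson}, the first term on the right is at most
\[
2\bigl\langle\cE,(\bS+\lambda_*)^{-1}\cE\bigr\rangle=2\inf_u\bigl(\|u\|_\Sigma^2+\|\cE-u\|_\mu^2/\lambda_*\bigr)\ls B .
\]

Since $\Sigma(1)\le1$ and $\Sigma'\le1$, we have $\E f(x)^2\le2$ and $\E|f(x)-f(y)|^2\le\|x-y\|^2+2\lambda_*$. Approximating $f$ by functions that are constant on each of at most $n$ congruent cubes, we find that $\sum_{i>n}t_i\ls n^{-2/d}+\lambda_*$ for all $n\in\N$. Let $n_1=\lceil B\rceil$. As $\lambda_*\ls n_1^{-2/d}$, this gives $t_i\ls i^{-1-2/d}$ for $i\le n_1$, and $\sum_{i>n_1}t_i\ls B^{-2/d}$. Moreover, $1/\lambda_*=q^2B\le B^{1+2/d}$. Therefore
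\[
\sum_i\ln(1+t_i/\lambda_*)\le\sum_{i\le n_1}\ln\bigl(1+C(n_1/i)^2\bigr)+\sum_{i>n_1}t_i/\lambda_*\ls B .
\]

The expectation in \eqref{eq:laplace} is thus at least $e^{-C_1B}$ for a constant $C_1$. The event $\|f-\cE\|_\mu^2>2\lambda_*(C_1B+1)$ contributes at most $e^{-C_1B-1}$ to it. Its complement therefore has probability at least $\frac12e^{-C_1B}$. Since $\lambda_*B=q^{-2}$, this proves Proposition~\ref{prop:smallball}.
\end{proof}

\begin{prop}\label{prop:sgd}
Assume that $I_1,\dots,I_N$ are disjoint, that $\eta_n=1$ for all $n$, and that $N\ge A(q)$. Then $\E\min_{n\le N}\|\cN_{\Theta_{1,n}}-\cE\|_\mu^2\ls q^{-2}$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
Let $g=\cE-F_{1,0}$ and let $u$ be given by Lemma~\ref{lem:jackson}. The $n$-th batch is independent of $g$, $u$, and $S_{n-1}g$. Taking expectations in Lemma~\ref{lem:energy}, we get
\[
\frac1N\sum_{n=0}^{N-1}\E\|S_ng-u\|_\mu^2\le\frac{\E\|u\|_\Xi^2}N+\E\|g-u\|_\mu^2\ls q^{-2}.
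\]
We have $F_{1,n}-\cE=S_ng-g$, and clipping does not increase the distance to $\cE$. The triangle inequality and Lemma~\ref{lem:coupling} finish the proof of Proposition~\ref{prop:sgd}.
\end{proof}

\subsection{Lower bounds for the optimization error}\label{sub:lower}

If $\ln K$ is much larger than $q^d$, there are more runs than essentially different targets, so a union bound over the runs gives nothing. Some runs also start with a very large low-frequency component, which the sampling noise of SGD transfers to high frequencies. We show that all runs nevertheless stay close to a few affine spaces of dimension $O(q^d)$ that do not depend on the target.

\begin{prop}\label{prop:lower}
There exists $c_1>0$, depending only on $d$, with the following property. Let $\mu$ be Lebesgue measure, and assume $\Lambda\le2^q$ and $\ln K\le c_1B(q)$.
\begin{enumerate}[(i)]
\item Assume $N\le c_1A(q)$, and assume that $I_1,\dots,I_N$ are disjoint or that $\Lambda\le q$. Then there exists a $1$-Lipschitz $\cE\colon[0,1]^d\to[0,1]$ with
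\[
\E\min_{k\le K,\,n\le N}\|\cN_{\Theta_{k,n}}-\cE\|_{L^1}\ge c_1/q .
\]
\item There exists a $1$-Lipschitz $\cE\colon[0,1]^d\to[0,1]$ with
\[
\E\inf\Bigl\{\|\cN_\theta-\cE\|_{L^1}\colon\min_{k\le K}\|\theta-\Theta_{k,0}\|^2\le\frac{c_1A(q)}{q^2mZ}\Bigr\}\ge c_1/q .
\]
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $A=A(q)$ and $B=B(q)$. We use the notation of Corollary~\ref{cor:high} and set $r=\max\{\dim U,q^d\}$. The constants in this proof do not depend on $c_1\in(0,1]$.

We begin with (i). Since $N\le A\le e^{Cq}$, there is an integer $r'\asymp q^d$ with $r'\ge4r$ and $r'\ge q^d+\ln(N+1)$. We take $\cE=\cE_\xi$ from Lemma~\ref{lem:hard}, applied with $r'$, where $\xi$ is uniform and independent of everything else. Let $g=\cE_\xi-\frac12$, so that $|g|\le1/q$. By Corollary~\ref{cor:high}(i) and Lemma~\ref{lem:energy}, every function $h$ satisfies
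\begin{equation}\label{eq:Sdist}
\dist_{L^2}(S_nh,U)^2\ls A^{-1}\textstyle\sum_j\pi_jh(X_j)^2 .
\end{equation}
In particular, $\dist_{L^2}(S_ng,U)\ls c_1^{1/2}/q$. We will construct a random union $\cA$ of at most $e^{r'}$ affine spaces of dimension at most $r'$, which is independent of $\xi$ and satisfies $\cA+U=\cA$ and
\begin{equation}\label{eq:goal}
\E\min\Bigl\{1,\max_{k,n}\dist_{L^2}(F_{k,n},\cA)\Bigr\}\le Cc_1^{1/4}/q+1/T .
\end{equation}

Assume first that $\ln K\le q^d$. Then we let $\cA$ be the union of the $K(N+1)$ spaces $F_{k,0}+S_n(\frac12-F_{k,0})+U$, and \eqref{eq:goal} follows from \eqref{eq:Sdist}.

Assume now that $\ln K>q^d$, so that $q^d\le c_1B$. Let $\nu=\mu+A^{-1}\sum_j\pi_j\delta_{X_j}$. This measure has mass at most $2$. Let $V$ be spanned by $U$ and the first $2r$ eigenfunctions of $\bS_\ge$ on $L^2(\nu)$, and let $t$ be the $(2r+1)$-th eigenvalue. We claim that
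\begin{equation}\label{eq:t}
\E\,t\ls\lambda_* .
\end{equation}
The nonzero eigenvalues of $\bS_\ge$ on $L^2(\nu)$ are those of the operator $\int\bS_\ge(x,\cdot)\otimes\bS_\ge(x,\cdot)\,\nu(\dx x)$ on the reproducing kernel Hilbert space of $\bS_\ge$. This operator is additive in $\nu$. By Weyl's inequality and Corollary~\ref{cor:high}(ii), the number $t$ is at most $C\lambda_*$ plus the $(2r+1)$-th eigenvalue of the matrix with entries $A^{-1}\sqrt{\pi_i\pi_j}\,\bS_\ge(X_i,X_j)$.

We split this matrix into its diagonal and its off-diagonal part. If the batches are disjoint, then $\pi_j\le1$, and the diagonal entries are at most $Cv/A\ls\lambda_*$. If $\Lambda\le q$, then all but $r$ of the $\pi_j$ are at most $A/r$, so all but $r$ diagonal entries are at most $Cv/r\ls\lambda_*$. In both cases we used Corollary~\ref{cor:high}(iii). The samples are independent, so the expected squared Frobenius norm of the off-diagonal part is at most $\iint\bS_\ge^2\ls r\lambda_*^2$. Its $(r+1)$-th singular value therefore has expectation at most $C\lambda_*$. A second application of Weyl's inequality gives \eqref{eq:t}.

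Let $R_k$ be the component of $F_{k,0}$ orthogonal to $V$ in $L^2(\nu)$. The range of $\bS-\bS_\ge$ lies in $U$. Hence the compression of $\bS$ to $V^\perp$ has norm at most $t$ and trace at most $Cv$. Let $\Omega_0$ be the likely event that $\sup|\widehat\bS-\bS|\le\lambda_*$ for all $K$ initializations. On $\Omega_0$, replacing $\bS$ by $\widehat\bS$ changes the norm of the compression by at most $2\lambda_*$ and its trace by at most $2\lambda_*(1+\dim V)$. Given the samples and the hidden layers, $R_k$ is a centered Gaussian vector with this compression as its covariance. Gaussian concentration of $\|R_k\|_\nu$, \eqref{eq:t}, $r\ls\ln K$, and Corollary~\ref{cor:high}(iii) yield
\begin{equation}\label{eq:Rk}
\E\Bigl[\mathbf 1_{\Omega_0}\max_{k\le K}\|R_k\|_\nu\Bigr]\ls\sqrt{v+r\lambda_*}+\sqrt{\lambda_*\ln K}\ls c_1^{1/4}/q .
\end{equation}
Let $\cA$ be the union of the $N+1$ affine spaces $S_n\frac12+(I-S_n)V+U$. They have dimension at most $4r$. In the identity
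\[
F_{k,n}=\bigl[S_n\tfrac12+(I-S_n)(F_{k,0}-R_k)\bigr]+R_k+S_n(g-R_k)
\]
the bracket belongs to $\cA$. By \eqref{eq:Sdist}, $\dist_{L^2}(F_{k,n},\cA)\ls\|R_k\|_\nu+c_1^{1/2}/q$. With \eqref{eq:Rk} this proves \eqref{eq:goal}.

We apply Lemma~\ref{lem:hard}(ii) conditionally on $\cA$, and then use \eqref{eq:goal} and Lemma~\ref{lem:coupling}. This gives
\[
\E\min_{k,n}\|\cN_{\Theta_{k,n}}-\cE_\xi\|_{L^1}\ge c/q-Cc_1^{1/4}/q-2/T .
\]
If $c_1$ is small and $C_0$ is large, the right side is at least $c_1/q$. The same bound then holds for some fixed $\xi$. This proves (i).

For (ii) we use the set $\cA$ constructed for $N=0$. Let $\theta$ satisfy the constraint for the index $k$, and let $h=\langle\nabla f_{\Theta_{k,0}}(\cdot),\theta-\Theta_{k,0}\rangle$. On the event \eqref{eq:crude} we have $|\widehat\bX|\le C^H\le e^{CT}$. Lemma~\ref{lem:backward}(ii), Fubini's theorem, and Markov's inequality hence show that it is likely that $\iint|\widehat\bX-\bX|^2\le A^{-2}$ for all $K$ initializations. By Corollary~\ref{cor:high}(i), the compression of $\widehat\bX$ to $U^\perp\subseteq L^2$ then has norm at most $C/A$. Therefore
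\[
\dist_{L^2}(h,U)^2\ls mZ\|\theta-\Theta_{k,0}\|^2/A\le c_1/q^2 .
\]
By Lemma~\ref{lem:stable}(ii), for each $x$ it is likely that $|f_\theta(x)-F_{k,0}(x)-h(x)|\pl m^{-1/12}$ for all such $k$ and $\theta$. This takes the place of Lemma~\ref{lem:coupling}. Since $\cA+U=\cA$, we conclude from \eqref{eq:goal} as in (i). This proves Proposition~\ref{prop:lower}.
\end{proof}

\section{Overall error analysis}\label{sec:overall}

In Subsection~\ref{sub:gen} we recall the standard bound for selecting one of finitely many candidates. In Subsection~\ref{sub:main} we combine it with Section~\ref{sec:opt} to obtain Theorem~\ref{thm:main}, and we deduce Theorem~\ref{thm:intro}. In Subsection~\ref{sub:universal} we show by an entropy argument that the rate at the best depth cannot be improved by any other architecture, initialization, or optimizer.

\subsection{The generalization error}\label{sub:gen}

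\begin{lemma}\label{lem:select}
Let the $\Theta_{k,n}$ be arbitrary random parameter vectors that are jointly independent of $X_1',\dots,X_M'$. Then
\[
\E\|\cN_{\Theta_\bfk}-\cE\|_\mu^2\le2\,\E\min_{k,n}\|\cN_{\Theta_{k,n}}-\cE\|_\mu^2+\frac{2\ln(K(N+1))}M .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
We condition on the candidates. For $i=(k,n)$ let $R_i=\|\cN_{\Theta_i}-\cE\|_\mu^2$, and let $\widehat R_i$ be the corresponding average over $X_1',\dots,X_M'$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\E\exp(M(R_i/2-\widehat R_i))\le1$. Jensen's inequality gives $\E\max_i(R_i/2-\widehat R_i)\le\ln(K(N+1))/M$. Moreover, $\E\widehat R_\bfk\le\min_iR_i$. Adding the last two bounds proves Lemma~\ref{lem:select}.
\end{proof}

\subsection{Matching bounds at every depth}\label{sub:main}

\begin{theorem}\label{thm:main}
There exist $c,C>0$, depending only on $d$, such that the following holds in Setting~\ref{setting}.
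\begin{enumerate}[(i)]
\item If $\ln K\ge CB(q)$, then for all $\mu$ and $\cE$
\begin{equation}\label{eq:main}
\bigl(\E\|\cN_{\Theta_\bfk}-\cE\|_\mu^2\bigr)^{1/2}\le\frac Cq+\sqrt{\frac{2\ln(K(N+1))}M}.
\end{equation}
This remains true if \eqref{eq:sgd} is replaced by an arbitrary optimization algorithm that does not use $X_1',\dots,X_M'$.
\item If $N\ge A(q)$, the batches are disjoint, and $\eta_n=1$ for all $n$, then \eqref{eq:main} holds for all $K$, $\mu$, and $\cE$.
\item Let $\mu$ be Lebesgue measure, $\Lambda\le2^q$, and $\ln K\le cB(q)$. Assume $N\le cA(q)$, and assume that the batches are disjoint or that $\Lambda\le q$. Then
\[
\sup\nolimits_\cE\,\E\|\cN_{\Theta_\bfk}-\cE\|_{L^1}\ge c/q .
\]
The assumptions on $N$ and on the batches can be dropped if \eqref{eq:sgd} is replaced by an arbitrary optimization algorithm with $\|\Theta_{k,n}-\Theta_{k,0}\|^2\le cA(q)/(q^2mZ)$ for all $k$ and $n$.
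\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $p$ be the probability in Proposition~\ref{prop:smallball}. If the constant in (i) is large enough, then $(1-p)^K\le1/(Kp)\le e^{-B(q)}\le q^{-2}$. Clipping does not increase the error and bounds it by $1$. Hence $\E\min_k\|\cN_{\Theta_{k,0}}-\cE\|_\mu^2\ls q^{-2}$, and Lemma~\ref{lem:select} gives (i). Item (ii) follows from Proposition~\ref{prop:sgd} and Lemma~\ref{lem:select}. Item (iii) follows from Proposition~\ref{prop:lower}. This proves Theorem~\ref{thm:main}.
\end{proof}

For $\Lambda\le q$, item (iii) allows $I_1=\dots=I_N$. It thus includes gradient descent on a fixed empirical risk, with learning rates up to $1/(mZ)$.

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Let $I_n=\{n\}$, $\eta_n=1$, $R=N+\ln K$, and $q_*=(\Lambda R)^{1/(d+1)}$. The assumption $\Lambda^d\le R$ gives $2\le\Lambda\le q_*\le R^{1/d}$. Let $t\ge1$ be a large constant. If the exponent in the assumption $m\ge R^C$ is large enough, then \eqref{eq:width} holds for all $q\le\lceil tq_*\rceil$.

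For the lower bound let $q=\lceil tq_*\rceil$. Then $\Lambda\le q$ and $\min\{A(q),B(q)\}\ge q^{d+1}/\Lambda\ge t^{d+1}R$. For large $t$, Theorem~\ref{thm:main}(iii) applies and gives the first inequality in \eqref{eq:intro}.

For the upper bound let $q=\lfloor q_*/t\rfloor$. If $q<2$, the claim holds because the error is at most $1\le2t/q_*$. Otherwise
\[
\max\{A(q),B(q)\}\le t^{-d-1}R+t^{\beta-d}q_*^d\le2t^{\beta-d}R .
\]
We have $\beta<d$, and one of $\ln K$ and $N$ is at least $R/2$. For large $t$, item (i) or item (ii) of Theorem~\ref{thm:main} therefore applies. Jensen's inequality finishes the proof of Theorem~\ref{thm:intro}.
\end{proof}

\subsection{Optimality among all methods}\label{sub:universal}

\begin{prop}\label{prop:universal}
Consider a randomized method that consists of $K$ runs which do not exchange information about $\cE$. Assume that each run reads at most $N$ values of $\cE$, at adaptively chosen points, and returns at most $N+1$ measurable functions from $[0,1]^d$ to $[0,1]$. Then there exists a $1$-Lipschitz $\cE\colon[0,1]^d\to[0,1]$ whose expected $L^1$-distance to the closest returned function is at least $c\,(1+N+\ln K)^{-1/d}$.
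\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:universal}]
We use the targets of Lemma~\ref{lem:hard} with $r=\lceil1+2N+\ln K\rceil$ and condition on the internal randomness of the method. By Lemma~\ref{lem:hard}(i), each query has at most two possible answers. As $\xi$ varies, the returned functions thus range over a set of at most $K(N+1)2^N\le e^r$ elements. We apply Lemma~\ref{lem:hard}(ii) to this set and average over the internal randomness. This proves Proposition~\ref{prop:universal}.
\end{proof}

For $\Lambda\asymp(N+\ln K)^{1/d}$ the rate in \eqref{eq:intro} equals this lower bound. If $s=1$, this is the case at depth $H=(\beta/d)\log_2(N+\ln K)+O(1)$.

\end{document}
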